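# Finding the Lexicographically Best Alternative with a Nearly Linear Number of Explained Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many comparisons are needed to find the best member of a given finite set of alternatives when only members of the set may be compared. The preference is an unknown lexicographic order on n criteria with ordered scales, and the importance of a criterion may depend on the values of the more important ones. If every answer also names the decisive criterion, then a deterministic algorithm finds the best alternative with O(n log⁴ n) comparisons, however large the set is. Its running time is polynomial in n and in the size of the set. If the answers only tell which alternative is better, then the worst case is Θ(n²). This lower bound holds for randomized algorithms and a fixed importance order, and it uses exponentially large sets and scales.

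**Keywords:** Multiple criteria analysis, Preference elicitation, Lexicographic preference trees, Comparison oracles, Query complexity

## 1 Introduction

A decision support system usually learns a preference in order to recommend one of the available alternatives. Two kinds of questions can serve this purpose: the system can invent alternatives and have them compared, or it can show only alternatives which really exist. The second kind is more meaningful to the decision maker, but the system can no longer test the criteria separately. We determine the cost of this restriction for lexicographic preferences (see Fishburn 1974 for a survey).

Dombi, Imreh and Vincze (2007) showed that the importance order of n criteria can be learned from O(n log n) freely designed comparisons. They also showed that a sample chosen by an adversary may be exponentially long and still insufficient. Schmitt and Martignon (2006) studied the complexity of fitting an order to a sample. Booth *et al.* (2010) studied the learning of lexicographic trees, in which importance is conditional.

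The closest earlier work on comparisons within a given set concerns linear utilities. Building on the inference dimension of Kane *et al.* (2017), Cohen-Addad *et al.* (2025) find the best of m binary vectors with O(n log² n · log m) comparisons. This covers a fixed importance order on binary criteria, and it is about n² when m is exponential. Lexicographic trees need not have a linear utility.

We show that the dependence on m disappears if the decision maker gives the reason for each answer, as in "the second one, because of the price". Feedback which names a distinguishing feature was studied for classification by Dasgupta *et al.* (2018). We know of no earlier nearly linear bound for choosing from an arbitrary set with such feedback. We also show that on general scales the reasons cannot be dispensed with.

We use the following model. There are n ≥ 2 criteria and a known set A of m distinct vectors in ℝⁿ, the alternatives. The preference is an unknown *lexicographic tree* of depth n. Every inner node carries a criterion which does not occur above it, and a direction, which says whether larger or smaller values are better. The node has a child for each value of its criterion.

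An alternative a follows a path in the tree, and this path orders the criteria. We write g <ₐ c if g comes before c on it. For y ≠ a, the *decisive criterion* d(a,y) is the first criterion on this path in which a and y differ. The direction of its node tells whether y ≻ a (y is better) or a ≻ y. This gives a linear order on A. The ordinary lexicographic order is the case where all paths have the same criteria and directions.

A *plain comparison* of two members of A tells which one is better. An *explained comparison* also returns the decisive criterion. For example, let the importance order be 1, 2, 3, with larger values better. The explained comparison of (2,1,5) and (2,3,0) says that the second wins on criterion 2.

The paths of a and y coincide down to the node of d(a,y), so d is symmetric. The following rule is immediate from the definition:

$$d(a,x)<_a d(a,y)\quad\Longrightarrow\quad d(x,y)=d(a,x).\tag{1}$$

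Thus, if d(a,x) and d(a,y) are different, an explained comparison of x and y shows which of them comes first.

In Section 2 we define a measure of the diversity of a set of alternatives. In Section 3 we give an algorithm which verifies a tentative choice. In Section 4 we combine these to obtain the bound O(n log⁴ n) for explained comparisons. In Section 5 we prove that the worst case for plain comparisons is Θ(n²).

## 2 Diversity of a set of alternatives

For S ⊆ A, a ∈ S and a set C of criteria, let

$$S[a,C]=\{x\in S:\ x_c=a_c\text{ for every }c\in C\}.$$

Such a set is called a *cell* of S. A cell of a cell of S is again a cell of S.

Our algorithm passes to smaller and smaller cells. A criterion which seldom distinguishes alternatives is expensive to discover, so we need a measure of progress which rewards its discovery in proportion. We construct one from a distribution on S. The construction is modelled on the optimality condition of Kiefer and Wolfowitz (1960) for experimental designs, and it is computed by the method of Frank and Wolfe (1956).

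Put δ = 1/(32n). For a probability distribution μ on S, let pᵢ be the distribution of the i-th coordinate, and let

$$q_i(x)=1-p_i(x_i),\qquad v_i=1-\sum_t p_i(t)^2 .$$

So qᵢ(x) is the probability that a random alternative differs from x in criterion i, and vᵢ is the probability that two independent ones differ there. For every x we have

$$2q_i(x)(1-q_i(x))\le v_i\le 2q_i(x).\tag{2}$$

Let μ′ be another distribution on S, whose quantities are marked by primes. Put Dᵢ = Σₜ (pᵢ(t) − p′ᵢ(t))², and let $\bar q_i$ be the mean of qᵢ(x) under μ′. Expanding the square shows that the mixture (1−τ)μ + τμ′ has, in place of vᵢ, the value

$$v_i+2\tau(\bar q_i-v_i)-\tau^2D_i .\tag{3}$$

We call μ *balanced* if

$$\sum_{i=1}^n\frac{q_i(x)-v_i}{\delta+v_i}\le\frac12\qquad\text{for every }x\in S.\tag{4}$$

**Lemma 1** *Every nonempty S has a balanced distribution. One with rational probabilities can be computed, without comparisons, in time polynomial in n and |S|.*

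**Proof:** Start from a point mass. While some x violates (4), mix μ with the point mass at x, using τ = δ²/(36n).

By (3), δ+vᵢ is multiplied by a factor 1+zᵢ with |zᵢ| ≤ 4τ/δ ≤ 1/2. Since Dᵢ ≤ 2 and ln(1+z) ≥ z − z² in this range, the sum Σᵢ ln(δ+vᵢ) grows by at least

$$\tau-2n\tau^2/\delta-16n\tau^2/\delta^2\ge\tau/2 .$$

The sum stays in an interval of length n ln(1+1/δ), so the number of steps is polynomial in n. Each step adds O(log n) bits to the common denominator of the probabilities. ∎

For every S we fix the distribution given by this procedure. Let N(S) be the number of criteria which are not constant on S. The *diversity* of S is

$$\Phi(S)=3N(S)+\sum_{i=1}^n\log_2(\delta+v_i)$$

if |S| ≥ 2, and Φ(S) = −∞ if |S| = 1. For |S| ≥ 2, the *gain* of a cell S′ of S is Φ(S) − Φ(S′). A gain can be compared with an integer by exact rational arithmetic.

In the next two lemmas, unprimed quantities belong to S and primed ones to S′. We put ρᵢ = (δ+v′ᵢ)/(δ+vᵢ) and φ(ρ) = ρ − 1 − ln ρ ≥ 0.

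**Lemma 2** *If S′ ≠ S is a cell of S with at least two members, then*

$$\Phi(S)-\Phi(S')\ \ge\ 1+\sum_{i=1}^n\Big(\frac{D_i}{\delta+v_i}+\varphi(\rho_i)\Big).\tag{5}$$

*In particular, passing to a cell never increases Φ, and every proper cell has gain at least 1.*

**Proof:** Use (3) with τ = 1, and average (4) under μ′. This gives

$$\sum_i(\rho_i-1)\le 1-\sum_i\frac{D_i}{\delta+v_i}.$$

Let X ≥ 0 denote the sum in (5). Since ln ρᵢ = ρᵢ − 1 − φ(ρᵢ), we get Σᵢ ln ρᵢ ≤ 1 − X. A proper cell fixes a criterion which is not constant on S, so N(S′) ≤ N(S) − 1. The gain is therefore at least 3 + (X−1)/ln 2 ≥ 1 + X. ∎

Fix a ∈ S and an integer R with 1 ≤ R ≤ n. A criterion g is called *rare* if $q_g(a)<1/(4R)$, and *common* otherwise. The next lemma says that leaving a in a rare criterion gives a large gain, while the common criteria can be tested in large groups.

**Lemma 3** *Let |S| ≥ 2.*

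*(a) Suppose that g is rare, y ∈ S and $y_g\ne a_g$. Then every cell S[y,C] with g ∈ C has gain at least 2R.*

*(b) Let S′ be a cell of gain less than R, and let W be a set of at least 10R common criteria. Then some x ∈ S′ differs from a in at least |W|/(128R) criteria of W.*

**Proof:** (a) The cell does not contain a, so it is proper. If it has one member, its gain is infinite. Otherwise $p'_g$ is the point mass at $y_g$, while $p_g(a_g)>3/4$ and $p_g(y_g)<1/4$. Hence $D_g\ge 9/8$. By (2) we have $\delta+v_g\le 17/(32R)$. The term of g in (5) is thus at least 36R/17 > 2R.

(b) Call a common criterion g *lost* if $q'_g(a)<1/(64R)$. If S′ = S, none is lost. Otherwise (5) applies, because the gain is finite. We show that a lost criterion g contributes more than 1/5 to (5).

If $q_g(a)\le 1/2$, then (2) gives $v_g\ge 1/(4R)$ and $v'_g\le 1/(32R)$. Hence $\rho_g\le 1/4$, and $\varphi(\rho_g)\ge\ln 4-3/4>1/5$.

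If $q_g(a)>1/2$, then $D_g\ge(31/64)^2$ and $\delta+v_g\le 33/32$. The quotient again exceeds 1/5.

So fewer than 5R criteria are lost, and at least half of W is not lost. An alternative drawn from the distribution of S′ therefore differs from a in at least |W|/(128R) criteria of W on average. ∎

## 3 Verification algorithm

In this section and the next one, all comparisons are explained.

### 3.1 Proposals and objections

A *proposal* in S is a pair (a,C), where a ∈ S and C is a nonempty set of criteria. For each c ∈ C we must know a *witness* $w_c\in S$ with $d(a,w_c)=c$. The cell of the proposal is S[a,C], and its gain is the gain of this cell. We write last(C) for the last member of C on the path of a.

The proposal guesses that a cannot be improved at or above the node of last(C). An *objection* is an alternative y ∈ S with y ≻ a and d(a,y) ≤ₐ last(C). For an objection y with g = d(a,y), put

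$$C^y=\{c\in C:\ c<_a g\}\cup\{g\}.$$

Note that |Cʸ| ≤ |C|. The *strength* of the objection is the gain of S[y,Cʸ]. A proposal is *R-safe* if every objection has strength at least R. A safe proposal may be wrong, but any correction of it makes much progress.

Given y ∈ S with y ≻ a, we can *switch* the proposal to y. The result is (y,Cʸ) if y is an objection, and (y,C) otherwise. By (1), it can be found by comparing y with a and with the witnesses, which takes at most |C|+1 comparisons.

**Example:** Let the importance order be 1, 2, with larger values better, and let S = {(0,0), (0,1), (1,0)}. Then a = (0,1) and C = {2} form a proposal with witness (0,0). The alternative y = (1,0) is an objection, and switching gives (y,{1}).

**Lemma 4** *Switching an R-safe proposal (a,C) to y gives an R-safe proposal. Either its cell is unchanged or its gain is at least R. Every objection z to the new proposal is an objection to the old one, and d(y,z) = d(a,z).*

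**Proof:** Let g = d(a,y), and let C′ be the new set of criteria. No member of C′ comes after g, and the paths of a and y coincide down to g. By (1), the members before g keep their witnesses, and a is a witness for g. So (y,C′) is a proposal.

If y is not an objection, it agrees with a on C, and the cell is unchanged. Otherwise the new gain is the strength of y, which is at least R.

Let z be an objection to (y,C′), and let f = d(y,z). Then z ≻ a, and f does not come after g. If f comes before g, then (1) gives d(a,z) = f. If f = g, then z, y and a reach the same node, where z has a better value than y, and y has a better value than a. Again d(a,z) = f.

Since f ≤ₐ last(C′) ≤ₐ last(C), the alternative z is an objection to (a,C). The sets C and C′ have the same members before f, so the strength of z is the same for both proposals. ∎

**Lemma 5** *Let (a₁,C₁) be an R-safe proposal in S with cell S₁, and let (a₂,C₂) be an R-safe proposal in S₁. Suppose that each has gain at least R/2 in its own set. With O(|C₁|+|C₂|) comparisons we can join them into an R-safe proposal in S which has gain at least R and at most |C₁|+|C₂| criteria.*

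**Proof:** Let a be the better of a₁ and a₂, both of which lie in S₁. If they are different, switch the other proposal to a. If a was an objection to the first proposal, then the switched first proposal is suitable by Lemma 4.

Otherwise we have an R-safe proposal (a,C₁) with cell S₁, and an R-safe proposal (a,C′₂) in S₁ of gain at least R/2. We take (a,C) with C = C₁ ∪ C′₂. The two gains add up to at least R.

Let y be an objection to (a,C). If d(a,y) ≤ₐ last(C₁), then y is an objection to (a,C₁), and S[y,Cʸ] is a cell of S[y,C₁ʸ]. Otherwise y ∈ S₁, it is an objection to (a,C′₂), and S[y,Cʸ] = S₁[y,(C′₂)ʸ]. In both cases its strength is at least R, by Lemma 2. ∎

### 3.2 Doubling the safety

The input of the algorithm is an integer R ≥ 1 and an R-safe proposal (a,C) in S, with gain at least R and |C| ≤ R. By Lemma 3(a), objections decided by a rare criterion already have strength at least 2R. The algorithm deals with the other criteria, first in groups and then one by one.

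The alternative a stays fixed until the last step. The set C changes, and it is stored as a list c₁ <ₐ … <ₐ cₖ. We write Sⱼ = S[a,{c₁,…,cⱼ}] for the current list, and S₀ = S. We use two operations.

*Trim.* Cut the list after the first cⱼ for which Sⱼ has gain at least R.

*Examine(x).* Compare x with a, and let b = d(a,x). If b ∉ C, locate b in the list by binary search, comparing x with the witnesses and using (1). If b ∉ C and b <ₐ cₖ, insert b with witness x, and then Trim. In this case we say that the call *inserts* b.

**Verification algorithm**

```
Initialization
  sort C by comparing the witnesses, and Trim
  Examine every witness (this gives the directions of c_1,…,c_k)
  if R < n then U := the common criteria, else U := all criteria

Group part
  while |U| > 256R do                                  (a round)
    u := |U|,  β := ⌈u/(256R)⌉,  W := U
    while |W| ≥ u/2 do
      choose x in S_{k-1} and a group B ⊆ W of β criteria
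        in all of which x differs from a
      Examine(x),  W := W \ B
    endwhile
    U := the union of W, of U ∩ C, and of those groups of this
         round whose call inserted a criterion that is still in C
  endwhile

Individual part
  while U is not empty do                              (a pass)
    for every g in U do                                (a test of g)
      if g = c_j for some j then
        choose x in S_{j-1} with the best value in g
      else
        choose x in S_j with x_g ≠ a_g, with j as large as possible
        (let x := a if there is no such alternative in S)
      if x_g ≠ a_g then Examine(x)
      if this test inserted nothing then delete g from U
    endfor
    delete from U each g such that a criterion inserted by
      one of the tests of g is no longer in C
  endwhile

Output
  let y be the best of a and the examined alternatives
  return (a,C), switched to y if y ≠ a
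```

**Theorem 1** *The Verification algorithm uses O(R log² n) explained comparisons. It returns a 2R-safe proposal in S with gain at least R and at most R criteria. If R ≥ n, this proposal has no objection.*

**Proof:** We first establish some invariants. An insertion does not change the set of objections, and it can only shrink their cells and the cell of the proposal. Trimming removes some objections and leaves the strengths of the others unchanged. Hence the proposal stays R-safe, with gain at least R.

The witness of cⱼ lies in $S_{j-1}\setminus S_j$. By Lemma 2, the gain of $S_{k-1}$ is therefore at least k−1. After trimming this gain is less than R, so k ≤ R. The last member of the list can only move towards the root. A criterion which has been cut off stays after it, and is never inserted again.

We now count the comparisons. The group part runs only when R < n. In it, W consists of at least u/2 > 128R common criteria, and $S_{k-1}$ has gain less than R. By Lemma 3(b), the required x and B exist.

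A round makes at most u/(2β)+1 ≤ 128R+1 calls. Each member of C was inserted by at most one call, and β ≤ u/(128R). So the new set U has size at most

$$u/2+R+R\beta\le 3u/4 .$$

There are thus O(log n) rounds.

After t passes of the individual part, each g which remains in U has t members of C inserted by its own tests. These members are different for different g, so t|U| ≤ k ≤ min(R,n). The number of tests is therefore at most

$$256R+\sum_{t=1}^{n}R/t=O(R\log n).$$

Every call of Examine takes O(log n) comparisons. The initialization and the output take O(R log n) more. The total is O(R log² n).

We turn to correctness. Call a criterion g *settled* if, for every objection z to the current proposal with d(a,z) = g, some examined x has d(a,x) = g and a value $x_g$ at least as good as $z_g$. A settled criterion stays settled, and every criterion after cₖ is settled. We claim that only settled criteria leave U. There are four ways to leave it.

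1. A call made for g, alone or in a group, inserted a criterion b which was later cut off. The examined alternative differs from a in g, so b ≤ₐ g. Hence g comes after cₖ.

2. The call for the group of g inserted nothing, and g ∉ C at the end of the round. The examined x was in $S_{k-1}$, so d(a,x) was equal to or later than the last member of the list at that time. The same holds for g. As g ∉ C, it now comes after cₖ.

3. A test of g = cⱼ inserted nothing. Every objection decided by g lies in $S_{j-1}$, where x has the best value in g. If $x_g=a_g$, there is no such objection. Otherwise d(a,x) ≤ₐ g, and d(a,x) is none of $c_1,\dots,c_{j-1}$. Since it was not inserted, it equals g. Hence x settles g.

4. A test of g ∉ C inserted nothing. If g is constant on S, it is settled. Otherwise b = d(a,x) satisfies b ≤ₐ g and is none of c₁,…,cⱼ. Since b was not inserted, either it comes after cₖ, and so does g, or $b=c_l$ for some l > j. In the latter case g comes after $c_{j+1}$. An objection decided by g would then lie in $S_{j+1}$ and differ from a in g, contrary to the choice of j.

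This proves the claim, so at the end every criterion of the initial U is settled.

By Lemma 4, the output has gain at least R, and switching does not increase the number of criteria. Let z be an objection to the output. Then z ≻ y, z is an objection to the final (a,C), and g = d(a,z) = d(y,z).

Suppose that g is settled, and let x be the corresponding examined alternative. Then a, x, y and z all reach the node of g. There $x_g$ is at least as good as $z_g$, which is better than $y_g$. So x ≻ y, contrary to the choice of y.

Thus g was not in the initial U. For R ≥ n this is impossible. For R < n it means that g is rare. As $z_g\ne a_g$, Lemma 3(a) shows that z has strength at least 2R. ∎

## 4 Explained oracle model

We now build proposals of gain 1, 2, 4, … recursively. Two proposals of one level are joined, and the result is verified so that it can be used at the next level. Checking tentative work on blocks of doubling length is a familiar device in interactive coding (Schulman 1992). Here a failed check never forces us to repeat a block, because the objection which it finds supplies the required gain.

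In the following algorithm, |S| ≥ 2 and R is a power of two.

**Choice algorithm**

```
Choice(S,R)
  if R = 1 then
    compare two members of S
    P := (the better one, {the decisive criterion})
  else
    P := Choice(S,R/2)
    if the gain of P is less than R then
      P' := Choice(the cell of P, R/2)
      P := the join of P and P' given by Lemma 5
  return the result of the Verification algorithm on S, R and P
```

**Theorem 2** *For every set A of m alternatives and every unknown lexicographic tree on n criteria, the best member of A can be found deterministically with O(n log⁴ n) explained comparisons between members of A. The running time is polynomial in n and m.*

**Proof:** We show by induction that Choice(S,R) returns a 2R-safe proposal with gain at least R and at most R criteria. By Theorem 1 it is enough to check that P is a valid input of the Verification algorithm.

For R = 1, the cell of P and the cell of each objection are proper, so they have gain at least 1. For R > 1, the recursive calls give R-safe proposals with gain at least R/2 and at most R/2 criteria each. The second call is made only if the first gain is finite, so its set has at least two members. Lemma 5 then applies.

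Let T(R) be the largest number of comparisons made by a call with parameter R. We have T(1) = O(log² n) and

$$T(R)\le 2T(R/2)+O(R\log^2 n).$$

Hence T(R) = O(R log(2R) log² n).

We may assume that m ≥ 2. By the definition of Φ, a cell of A with at least two members has gain at most

$$L=3n+n\log_2(32n+1).$$

Let R be the smallest power of two which exceeds L, and let (a,C) = Choice(A,R). The gain is at least R, so A[a,C] = {a}. Every other y ∈ A therefore differs from a on C, and d(a,y) ≤ₐ last(C). Since R ≥ n, there is no objection, so a ≻ y. Thus a is the best alternative.

As R = O(n log n), the number of comparisons is O(n log⁴ n). The remaining work consists of polynomially many scans of A and applications of Lemma 1. ∎

**Remark:** The bound is optimal up to its logarithmic factors. Let A consist of the n unit vectors, with a fixed importance order and larger values better. An explained comparison then tells only which of two criteria is more important. Finding the most important one needs n−1 such comparisons.

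## 5 Plain oracle model

In this section the answers do not name the decisive criterion. This is the kind of answer used by Dombi, Imreh and Vincze (2007), but our questions are still restricted to members of A.

### 5.1 A quadratic algorithm

**Theorem 3** *For every A and every lexicographic tree, the best alternative can be found deterministically with at most n² plain comparisons.*

**Proof:** We keep a cell S which contains the best alternative, starting with A. Suppose that |S| ≥ 2. The members of S follow a common path down to the first node whose criterion is not constant on S. There are 2N(S) candidates for the criterion and direction of this node.

While two candidates order some x, y ∈ S strictly and in opposite ways, compare x with y, and delete the candidate which the answer contradicts. The true candidate is never deleted, since it decides every pair of S which it distinguishes. This takes at most 2N(S)−1 comparisons.

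For each remaining candidate, consider the members of S which have the best value according to it. These sets are nested, since two incomparable ones would give a pair ordered in opposite ways. Replace S by the largest of them. It contains the set of the true candidate, and hence the best alternative. One more criterion has become constant, so the total is at most $\sum_{N=1}^n(2N-1)=n^2$. ∎

### 5.2 An adversarial set of alternatives

We construct a set on which a comparison tests only a single guess about the importance order. Let 1 ≤ h ≤ n. There is one alternative for each sequence s = (s₁,…,sₕ) of distinct criteria. Its value in criterion i is an h-digit number in base n+2:

- If i does not occur in s, the digits are s₁,…,sₕ.
- If i = sⱼ, the digits are $s_1,\dots,s_{j-1},\,n+1,\,0,\dots,0$.

Larger values are better in every criterion. We denote this set by A(n,h).

**Example:** Let n = 4, h = 2 and s = (3,1). Written in base 6, the values of s in the criteria 1, 2, 3, 4 are 35, 31, 50, 31.

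**Theorem 4** *Let 1 ≤ h ≤ n/12. For every randomized algorithm which makes at most nh/12 plain comparisons on A(n,h), there is a fixed importance order for which it finds the best alternative with probability less than 2⁻ʰ.*

**Proof:** Let σ₁,…,σₙ be the importance order. Consider two sequences s and t which first differ at position j, with sⱼ < tⱼ. Put $H=\{s_1,\dots,s_{j-1}\}$.

The two alternatives tie in every criterion of H. In every other criterion their values first differ at digit j. There s is better in criterion sⱼ, and t is better in all the other criteria outside H. So the comparison is the question

> Is i the most important criterion outside H?

where i = sⱼ and |H| < h. It also follows that the best alternative is (σ₁,…,σₕ).

Consider a deterministic algorithm which makes at most Q ≤ nh/12 comparisons. We count its possible runs by encoding them. The encoding keeps a known initial segment σ₁,…,σᵣ of the order, starting with r = 0.

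If a member of this segment lies outside H, the segment determines the answer. Otherwise, call a positive answer a *hit*. At a hit, i has a position r′ with r < r′ ≤ h, and all criteria strictly between positions r and r′ belong to H. We record the time of the hit, the position r′ and these criteria, and extend the segment to position r′.

The records determine all the answers, and hence the output. If there are y hits, then at most h−y criteria are recorded, each from a known set of size at most h. The number of possible outputs is therefore at most

$$\sum_{y=0}^h\binom Qy\binom hy h^{h-y}\ \le\ e^h\Big(\frac Qh+h\Big)^h .$$

Here we used $\binom Qy\le (Q/h)^y\,h^y/y!\le e^h(Q/h)^y$ and the binomial theorem.

For a uniformly random order, the best alternative is uniform on a set of more than (n−h)ʰ sequences. The probability of success is thus at most

$$\Big(\frac{e\,(Q/h+h)}{n-h}\Big)^h\le\Big(\frac{2e}{11}\Big)^h<2^{-h}.$$

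Averaging over the random choices gives the same bound for a randomized algorithm. So the bound holds for at least one fixed order. ∎

Taking h = ⌊n/12⌋, we obtain the following comparison of the two models.

**Corollary 1** *In the worst case over all finite sets of alternatives with n criteria, finding the best alternative takes Θ(n²) plain comparisons, even if randomization and error probability 1/3 are allowed. With explained comparisons, O(n log⁴ n) are enough deterministically. Both statements hold for fixed importance orders and for lexicographic trees.*

Since A(n,h) has at most nʰ members, Theorem 4 also gives the lower bound Ω(n·min{n, log m/log n}) for sets of at most m alternatives, whenever m ≥ n ≥ 12.

## 6 Summary and open questions

We considered the choice of the lexicographically best alternative when only existing alternatives may be shown to the decision maker. For a fixed importance order, this restriction raises the worst-case number of plain comparisons from O(n log n) to Θ(n²). If the decision maker names the decisive criterion, then O(n log⁴ n) comparisons are enough for every set of alternatives. This holds even for lexicographic trees, whose description may be exponentially long.

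Our lower bound uses scales with (n+2)ʰ values, and it does not settle the case of plain comparisons on binary criteria. We could not decide whether $n^{1+o(1)}$ plain comparisons are enough there. It would also be interesting to determine how many of the logarithmic factors in Theorem 2 are needed, and what happens if the decision maker names only a short list containing the decisive criterion.

## References

[1] Booth, R., Chevaleyre, Y., Lang, J., Mengin, J., and Sombattheera, C. Learning conditionally lexicographic preference relations. Proceedings of ECAI 2010; 269–274.

[2] Cohen-Addad, V., d'Orsi, T., Gupta, A., Guruganesh, G., Lee, E., Paes Leme, R., Panigrahi, D., Pittu, M. R., Schneider, J., and Woodruff, D. P. Combinatorial optimization using comparison oracles. arXiv:2511.15142; 2025.

[3] Dasgupta, S., Dey, A., Roberts, N., and Sabato, S. Learning from discriminative feature feedback. Advances in Neural Information Processing Systems 31; 2018.

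[4] Dombi, J., Imreh, Cs., and Vincze, N. Learning lexicographic orders. European Journal of Operational Research 2007; 183; 748–756.

[5] Fishburn, P. C. Lexicographic orders, utilities and decision rules: a survey. Management Science 1974; 20; 1442–1471.

[6] Frank, M., and Wolfe, P. An algorithm for quadratic programming. Naval Research Logistics Quarterly 1956; 3; 95–110.

[7] Kane, D. M., Lovett, S., Moran, S., and Zhang, J. Active classification with comparison queries. Proceedings of FOCS 2017; 355–366.

[8] Kiefer, J., and Wolfowitz, J. The equivalence of two extremum problems. Canadian Journal of Mathematics 1960; 12; 363–366.

[9] Schmitt, M., and Martignon, L. On the complexity of learning lexicographic strategies. Journal of Machine Learning Research 2006; 7; 55–83.

[10] Schulman, L. J. Communication on noisy channels: a coding theorem for computation. Proceedings of FOCS 1992; 724–733.
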